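# Location Mismatch Detection without the Likelihood: One Sensor Is the Exact Price

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how much a location mismatch detector loses by not knowing the likelihood. A source with an unknown symmetric distribution is observed by $p\ge3$ sensors in compound-Gaussian noise with an unknown texture distribution. We construct a measure transformed score test whose weights are learned from the data and whose size is exact. Its power is asymptotically at least that of the omniscient test with one noise-only sensor fewer. This holds along arbitrary sequences of signal and texture distributions, provided that the mismatch is small and no single snapshot comes close to revealing it. No test can guarantee more. If the loss is made up with snapshots instead of a sensor, the cost is polynomial: in the worst case, $N$ snapshots of the omniscient test are worth exactly $N^{2p/(2p-1)+o(1)}$ snapshots of a blind one.

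## 1. Introduction

Rao's score test is locally optimal, but it requires the likelihood. In array processing this means knowing the distributions of both the signal and the noise. The measure transformed Gaussian quasi score test (MT-GQST) of Todros [1] avoids this requirement by weighting a Gaussian score with an MT-function tuned on the data. In the location mismatch experiment of [1], it recovers part of the gap between the Gaussian test and the omniscient score test. An efficient MT-function, however, depends on the likelihood [2]. It has therefore remained unclear how much of the gap can be closed by a *blind* test, meaning one that knows neither distribution.

Adaptive estimation [3], [4] treats such questions for one fixed distribution as the sample size grows. An efficient procedure for an errors-in-variables model with an unknown latent distribution and Gaussian noise is given in [5]. Guarantees of this kind need not be uniform [6]. In particular, they do not cover signals that are weak, intermittent or finely quantized relative to the sample size. Optimal tests for a principal direction [7], including vanishing signals [8], [9], assume that the whole observation is elliptical, which excludes a digital signal in spherical noise.

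The closest uniform results concern a scalar location. The oracle rate is attainable up to logarithmic factors for mixtures of a bounded number of symmetric log-concave densities [10] and for Gaussian scale mixtures with a known range of scales [11]. It is attainable up to constants for symmetric log-concave densities [12], and it is not attainable for all symmetric unimodal densities [10]. Those models contain no latent signal, and the results concern rates rather than power.

In this paper, we find the exact uniform cost of not knowing the likelihood in the model of [1].

1. A blind test with $p$ sensors attains the omniscient power for $p-1$ sensors, with no loss of constants (Theorem 1).
2. For every texture distribution that meets a moment condition, no blind test can guarantee more. The resulting loss is strict unless the noise is Gaussian (Theorem 2).
3. No constant multiple of the sample size can replace that sensor. The worst-case sample size grows from $N$ to $N^{2p/(2p-1)+o(1)}$ (Theorem 3).

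The reason is as follows. An omniscient receiver can decode a strong symbol and subtract it. This exposes one more noise coordinate, which helps to identify the quiet snapshots. A blind receiver cannot learn a sufficiently large constellation, but a spare sensor supplies the same coordinate. The main step of the proof carries out this exchange at all signal-to-noise ratios at once.

The other tools are borrowed. We use sample splitting [4], score estimation through integration by parts [13], [14], hard thresholding [15], conditional calibration [16] and the second moment method [17]. We also use the stability of the Laplace kernel under shifts, familiar from differential privacy [18]. The scan test of Section 3.3 is an array analogue of the balance tests in [10].

Section 2 reviews the model and the MT-GQST. Section 3 presents the proposed tests and the main results, Section 4 gives examples, and Section 5 concludes.

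## 2. Measure transformed GQST: Review

### 2.1 The observation model

We observe i.i.d. snapshots
$$\mathbf X_n=S_n\mathbf a+\nu_n\mathbf Z_n\in\mathbb C^p,\qquad n=1,\dots,N,$$
where $p\ge3$ is fixed, $\|\mathbf a\|=1$, $\nu_n>0$ and $\mathbf Z_n\sim\mathcal{CN}(\mathbf 0,\mathbf I)$. The hypotheses are
$$H_0:\ \mathbf a=\mathbf a_0,\qquad H_1:\ \mathbf a=c_\epsilon\mathbf a_0+\epsilon\mathbf b,\qquad c_\epsilon=\sqrt{1-\epsilon^2},$$
where $\mathbf b\perp\mathbf a_0$ is a unit vector and $\epsilon>0$. The phase of $\mathbf a$ is aligned with that of $\mathbf a_0$ because a common phase is absorbed by the signal distribution.

Put $k=p-1$ and write $\mathbf x=(z,\mathbf y)$, where $z=\mathbf a_0^H\mathbf x$ and $\mathbf y\in\mathbb C^k$ is the component orthogonal to $\mathbf a_0$. Define
$$t=\|\mathbf y\|,\qquad \mathbf V=\frac{\bar z\,\mathbf y}{|z|\,t}.$$

### 2.2 The MT score

Let $\mathbf a(\boldsymbol\theta)$, $\boldsymbol\theta\in\mathbb R^m$, be an array manifold through $\mathbf a_0$. Project its partial derivatives at $\mathbf a_0$ onto $\mathbf a_0^\perp$, and assume that the results span a real subspace of dimension $m$ in $\mathbb C^k\cong\mathbb R^{2k}$. Let $\Pi$ be the orthogonal projection onto this subspace.

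The Gaussian score in [1] is proportional to $\nabla_{\boldsymbol\theta}|\mathbf x^H\mathbf a(\boldsymbol\theta)|^2$, which is a fixed linear image of $|z|t\,\Pi\mathbf V$. Thus, up to normalization, the MT-GQST has the form
$$T=\|\Pi\mathbf U\|^2,\qquad \mathbf U=\sqrt{2k}\,\frac{\sum_n\bar u_n\mathbf V_n}{(\sum_n|u_n|^2)^{1/2}},\tag{1}$$
with $u_n=|z_n|t_n\exp(-\|\mathbf X_n\|^2/\omega^2)$. We keep the form (1), but allow complex weights so that non-circular signals can be exploited. We set $\mathbf U=\mathbf 0$ if all weights vanish.

### 2.3 The omniscient benchmark

Fix a size $\alpha\in(0,1)$. Let $\beta_N^*(d)$ be the power of the Neyman–Pearson test for the same problem in $\mathbb C^d$. This test knows the signal distribution $P_S$, the texture distribution $P_\nu$ and both steering vectors. Define its deflection $\delta_N(d)$ by
$$\beta_N^*(d)=\Phi\big(\delta_N(d)-\Phi^{-1}(1-\alpha)\big).$$
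The problem in $\mathbb C^{p-1}$ is obtained by discarding one coordinate orthogonal to $\mathbf a_0$ and $\mathbf a$. "One sensor" always means one such noise-only coordinate, so the array gain is held fixed.

## 3. The adaptive measure transformed score test

### 3.1 The test

Let $\ell=\log N$, $\eta=e^{-\sqrt\ell}$ and $v(\mathbf x)=(\log|z|,\arg z,\log t)$, with angles taken modulo $2\pi$. We use the bank of localized MT-functions
$$\phi_v(\mathbf x)=\prod_{i=1}^3\phi\Big(\frac{v_i(\mathbf x)-v_i}{\eta}\Big),\qquad \phi(s)=\cos^2(\pi s/2)\,1\{|s|\le1\}.$$
For a function $g$ of $v(\mathbf x)$, let $\partial_j$ denote differentiation in $v_j(\mathbf x)$, and put
$$\mathcal Dg=\frac{|z|}{2t}\big[(2k-1)g+\partial_3g\big]-\frac{t}{2|z|}\big[g+\partial_1g+\mathrm i\,\partial_2g\big].$$

The test has four steps.

1. From the first $N_0=\lceil N/\ell\rceil$ snapshots compute $\hat G(v)=\sum_n\phi_v(\mathbf X_n)$ and $\hat F(v)=\sum_n\mathcal D\phi_v(\mathbf X_n)$.
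2. With $B_v=\eta^{-2}\cosh(v_1-v_3)$, set
$$\hat u(v)=\frac{\hat F(v)}{\hat G(v)}\,1\Big\{\hat G(v)\ge\ell^6,\ |\hat F(v)|\ge\ell^2B_v\hat G(v)^{1/2}\Big\}.\tag{2}$$
3. For $n>N_0$, set $\tilde v_n=v(\mathbf X_n)+\eta\,\Xi_n$ and $u_n=\hat u(\tilde v_n)$. The entries of the dithers $\Xi_n\in\mathbb R^3$ are independent with density $\phi$.
4. Compute (1) over $n>N_0$ and reject for large $T$. Calibrate to size $\alpha$, randomizing on ties, by holding the weights fixed and drawing the $\mathbf V_n$ independently and uniformly from the unit sphere.

Let $\beta_N$ be the power of this test. Let $\beta_N^{\mathbf b}$ be the power of the one-sided version, which uses $\operatorname{Re}\mathbf b^H\mathbf U$ in place of $T$.

**Proposition 1 (Exact size).** *Both versions have size exactly $\alpha$, for every signal sequence independent of the noise and every i.i.d. unitarily invariant noise without an atom at zero.* [Proved in Appendix A]

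### 3.2 Asymptotic performance analysis

We allow $P_S$, $P_\nu$, $\epsilon$ and $\mathbf b$ to depend on $N$ in an arbitrary way. Write $\rho=|S|/\nu$. We use two conditions.

- **(A-1)** $S$, $\nu$ and $\mathbf Z$ are independent, and $S$ has the same distribution as $-S$.
- **(A-2)** For some $\gamma>0$, $\ N\Pr[\epsilon(1+\rho)>N^{-\gamma}]\to0$.

Condition (A-1) is the model of [1]. Condition (A-2) says that the mismatch is small, and that in every snapshot the displacement $\epsilon|S_n|$ is well below the noise level. We assume no density, no finite Fisher information and no lower bound on the signal power. Since the next theorem holds along every sequence, it is uniform over any class in which (A-2) holds uniformly.

**Theorem 1 (One sensor suffices).** *Under (A-1) and (A-2),*
$$\beta_N^{\mathbf b}\ge\beta_N^*(p-1)-o(1).\tag{3}$$
*If also $\|\Pi\mathbf b\|\to1$, then, with $Q$ denoting right-tail probabilities,*
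$$\beta_N\ge Q_{\chi^2_m(\delta_N^2(p-1))}\big(Q^{-1}_{\chi_m^2}(\alpha)\big)-o(1).\tag{4}$$
*Both bounds hold with $p$ in place of $p-1$ in either of the following cases:*

- *the noise is Gaussian, that is, $\nu$ is non-random;*
- *$P_S$ and $P_\nu$ are fixed, $\mathrm E\rho^q<\infty$ for some $q>2$, and $\epsilon=O(N^{-1/2})$.*

[Proved in Appendix A]

The right side of (4) is the asymptotic power of the omniscient chi-squared test with the noncentrality that $p-1$ sensors provide. For the converse, let $\mathbf W=\nu\mathbf Z\in\mathbb C^d$ and define
$$J_d=\mathrm E\big[|W_1|^2\,\mathrm E[\nu^{-2}\mid\mathbf W]^2\big].$$

**Theorem 2 (One sensor is necessary).** *Fix $h>0$ and a texture distribution with $\mathrm E\nu^{-q}<\infty$ for some $q>2$. There is a sequence of mismatches with the following property. Take any tests that have level $\alpha$ for all symmetric signal distributions. They may depend on $P_\nu$ and $\mathbf a$. Then there are finite symmetric constellations satisfying (A-2) along which*
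$$\text{power}\le\beta_N^*(p-1)+o(1),\qquad \delta_N^2(d)\to h^2J_d\quad(d=p-1,\,p).$$
*Moreover, $0<J_{p-1}<J_p$ unless $\nu$ is non-random.* [Proved in Appendix D]

Among these textures, therefore, the omniscient power can be attained uniformly in the signal distribution if and only if the noise is Gaussian.

### 3.3 Paying with snapshots

Call a set $D=\{|z-z_0|\le r_0,\ t_1\le t\le t_2\}$ a *cylinder*. The *scan test* rejects for large values of
$$\max_D\ \frac{\big\|\sum_{n:\mathbf X_n\in D}\mathbf V_n\big\|^2}{\#\{n:\mathbf X_n\in D\}},$$
where $D$ ranges over the cylinders that contain a snapshot. It is calibrated conditionally on all the pairs $(z_n,t_n)$, so its size is also exact.

**Theorem 3 (The price in snapshots).** *Consider models that satisfy (A-1), and satisfy (A-2) with its leading factor $N$ replaced by $N^2$. Put $\lambda_p=2p/(2p-1)$.*

1. *If $\lambda>\lambda_p$ and $\liminf\beta_N^*(p)>\alpha$, the power of the scan test on $\lceil N^\lambda\rceil$ snapshots tends to one.*
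2. *If $\lambda<\lambda_p$, there are texture distributions and mismatches with the following property. For any tests on $\lceil N^\lambda\rceil$ snapshots that have level $\alpha$ for all symmetric signal distributions, there is such a sequence of models along which $\beta^*_N(p)\to1$ while the tests have power at most $\alpha+o(1)$.*

[Proved in Appendix E]

## 4. Examples

**BPSK in $K$-distributed noise.** Here $\nu^2$ is gamma distributed. If the shape parameter exceeds one and the signal power is fixed, Theorem 1 closes the whole gap to the omniscient score test. If the signal power varies with $N$, the loss under (A-2) is at most one sensor. Shapes below one, such as the value $0.75$ simulated in [1], give a non-regular problem [19]. At fixed signal power, detectable mismatches then violate (A-2), so for them we claim only the exact size.

**A large constellation in Student noise.** Let $\nu^{-2}$ be gamma distributed with shape and rate $g$. Then $\mathrm E[\nu^{-2}\mid\mathbf W]=(g+d)/(g+\|\mathbf W\|^2)$, and a beta integral gives $J_d=(g+d)/(g+d+1)$. On the constellations of Theorem 2, the best guarantee for a blind test is the fraction
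$$J_{p-1}/J_p=1-(g+p)^{-2}$$
of the omniscient noncentrality.

**An intermittent source in two-level noise.** The models in part 2 of Theorem 3 have a source that is rarely active and noise that is either loud or very quiet. The omniscient test looks only near the constellation points. A blind test must look along the whole signal axis, where loud noise-only snapshots occasionally fall. Here the missing sensor is worth a power of $N$.

## 5. Conclusion

For a single source in compound-Gaussian noise, knowledge of the likelihood is worth exactly one sensor or, in the worst case, a factor $N^{1/(2p-1)+o(1)}$ in sample size. A learned measure transformation attains the first of these bounds. The results are asymptotic, and the tuning constants in (2) were chosen for the proof rather than for moderate sample sizes. The cases of several sources and of asymmetric signals remain open.

# Appendices

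The following notation is used throughout. Appendices F and G depend only on it and may be read first.

We take $N$ large, and $c,C$ denote positive constants that depend only on $p$. Coordinates are chosen so that $y_1=\mathbf b^H\mathbf x$, and we write $\mathbf Z=(\mathbf X-S\mathbf a_0)/\nu=(Z_0,\dots,Z_k)$. The symbols $\mathrm E$, $\Pr$ and $\|\cdot\|_q$ refer to $H_0$, and $\mathrm E_1$, $\Pr_1$ refer to $H_1$.

**Truncation.** We may assume $\gamma\le1/4$. Put $R=N^{-\gamma}/\epsilon$, so that $R\ge1$ and $\Pr[\rho>R]=o(1/N)$. Replace $S$ by zero whenever $\rho>R$. This changes all powers by $o(1)$ and keeps $S$ symmetric given $\nu$. We work in the truncated model unless stated otherwise, but $P_S$ always denotes the original distribution.

**Negligible terms.** We write $\mathfrak r$ for any quantity bounded by $R^2N^{-1+o(1)}$, so that $N\epsilon^2\mathfrak r\to0$. An event is *rare* if its probability is at most $N^{-1+o(1)}$. A variable is *tame* if its $L^q$ norm is at most $RN^{o(1)}$ for each $q<\infty$. By Hölder's inequality, a product of two tame variables integrates to $\mathfrak r$ over a rare event. By Markov's inequality,
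$$\text{a tame variable exceeds }N^{-\gamma/2}/\epsilon\text{ in modulus only on a rare event.}\tag{5}$$

**Scores.** Put $\xi=2\operatorname{Re}(\bar Sz)/\nu^2$ and $\xi_1=2\operatorname{Re}(\bar Sy_1)/\nu^2$. Given $\nu$ and the pair $\pm S$, the likelihood ratio and the score are
$$L=\frac{\cosh(c_\epsilon\xi+\epsilon\xi_1)}{\cosh\xi},\qquad \psi=\xi_1\tanh\xi=2\operatorname{Re}(\bar wV_1),$$
where
$$w=\frac{\bar zSt}{|z|\nu^2}\tanh\xi,\qquad \operatorname{Re}w=\frac{t}{2|z|}\,\xi\tanh\xi\ge0.\tag{6}$$
Both $\psi$ and $w$ are tame. With $\tau=\min(\rho,\rho^2)$,
$$|\psi|+|w|\le C\ell^2\tau\ \text{ on }\{\|\mathbf Z\|\le\ell\},\qquad |\log L|\le4N^{-\gamma}(1+\|\mathbf Z\|).\tag{7}$$
Hence rare and tame mean the same under both hypotheses. The two second moments of a tame variable agree up to a factor $1+o(1)$ and an additive $\mathfrak r$.

**Three observations.** Besides $\mathbf X$, we use the reduced snapshot $\mathbf X'=(z,\mathbf y')$, where $\mathbf y'=(y_1,\dots,y_{k-1})$ and $r=\|\mathbf y'\|$. We also use the dithered snapshot
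$$\tilde{\mathbf X}=\big(ze^{\eta(\Xi_1+\mathrm i\Xi_2)},\ \mathbf ye^{\eta(\Xi_3+\mathrm i\Xi_2)}\big),$$
which is equivalent to $(\tilde v,\mathbf V)$. For $Y\in\{\mathbf X,\mathbf X',\tilde{\mathbf X}\}$, put $\psi_Y=\mathrm E[\psi\mid Y]$, $L_Y=\mathrm E[L\mid Y]$, $\bar\tau=\mathrm E[\tau\mid Y]$ and $I_Y=\mathrm E\psi_Y^2$. We abbreviate the three informations as $I,I',\tilde I$, and write $\psi'=\psi_{\mathbf X'}$. The optimal weight is $u(\tilde v)=\mathrm E[w\mid\tilde v]$. It satisfies $\psi_{\tilde{\mathbf X}}=2\operatorname{Re}(\bar uV_1)$ and $\tilde I=2\|u\|_2^2/k$.

Given $(S,\nu,\Xi)$, each $Y$ has a Gaussian density proportional to $e^{-\mathcal Q}$, with $\mathcal Q\le\|\mathbf Z\|^2$. Call $\mathbf x$ *regular* if $\mathrm E[e^{\mathcal Q/2}\mid Y=\mathbf x]\le N$. Irregular points are rare. At regular points,
$$\mathrm E[e^{\mathcal Q/4};\mathcal Q>\ell^2\mid Y=\mathbf x]\le Ne^{-\ell^2/4}.\tag{8}$$

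**Scales.** Put $\Lambda=\exp(\ell^{1/5})$, $M=\lceil\ell^{1/5}\rceil$ and $\omega_i=\Lambda^{i-2M-1}$ for $-3\le i\le2M$. Then $\Lambda$ exceeds every power of $\ell$, and $1/\eta=N^{o(1)}$ exceeds every power of $1/\omega_{-3}$. On $\mathbb C\setminus\{0\}$ we use the metric $\mathsf d(z,z')=|\log(z/z')|$ and the masses
$$\mu_i(z)=P_S\{s:\mathsf d(s,z)\le\omega_i\}.$$

## A. Proofs of Proposition 1 and Theorem 1

Under $H_0$, each $\mathbf y_n$ can be rotated separately without changing the distribution of the sample. Also $z_n$ and $t_n$ are almost surely nonzero. The $\mathbf V_n$ are therefore independent and uniform given all the $(z_n,t_n,\Xi_n)$, which determine the weights. This proves Proposition 1.

Theorem 1 rests on two propositions, proved in Appendices B and C.

**Proposition 2 (Learning).** *Under $H_1$ there is a function $u^*$, determined by the training snapshots, with the following properties. With probability tending to one, $u^*(\tilde v_n)=\hat u(\tilde v_n)$ for all $n>N_0$. The modulus $|u^*|$ is bounded by a tame function that does not depend on the training snapshots. The mean of $\|u^*-u\|_2^2$ over the training snapshots is $o(\tilde I)+\mathfrak r$.*

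**Proposition 3 (Exchange).** $\tilde I\ge(1-o(1))I'-\mathfrak r$.

Passing to subsequences, assume that $\tilde\delta^2=N\epsilon^2\tilde I$ converges in $[0,\infty]$. By Proposition 3 and Lemma 3, it suffices to show that the tests have the limiting powers of a standard Gaussian vector shifted by $\tilde\delta\,\mathbf b$.

If $\tilde\delta\to0$, Lemma 3 gives $N\|L_{\tilde{\mathbf X}}-1\|_2^2\to0$. The two distributions of the dithered test sample then merge in total variation. The size is $\alpha$ for every training sample, so the power tends to $\alpha$.

Otherwise $\mathfrak r=o(\|u\|_2^2)$. By Proposition 2 we may replace $\hat u$ by $u^*$ and condition on a training sample with $\|u^*-u\|_2=o(\|u\|_2)$. Lemma 3 and the uniformity of $\mathbf V$ give
$$\mathrm E_1[\bar u^*\mathbf V]=\mathrm E[\bar u^*\mathbf V(L_{\tilde{\mathbf X}}-1)]=\frac{\epsilon}{k}\|u\|_2^2\,(\mathbf b+o(1)).$$
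By (7), the real covariance of $\bar u^*\mathbf V$ under $H_1$ is $\|u\|_2^2(\mathbf I+o(1))/(2k)$. Since $1/\epsilon=O(\sqrt N\|u\|_2)$, property (5) gives Lindeberg's condition. Consequently
$$\sum_n|u_n|^2=(1+o_P(1))N\|u\|_2^2,\qquad \max_n|u_n|^2=o_P(N\|u\|_2^2),$$
and $\mathbf U$ equals $\tilde\delta(\mathbf b+o_P(1))$ plus an asymptotically standard Gaussian vector. The same two relations make the conditional thresholds converge to the Gaussian and chi-squared quantiles. This proves (3) and (4).

If $\nu$ is non-random, $y_k$ is ancillary and independent of $\mathbf X'$, so $\beta_N^*(p)=\beta_N^*(p-1)$. For fixed distributions, let $I_\infty<\infty$ be the untruncated information. Relation 1 gives $I\to I_\infty$. Using bounded continuous functions in (20) gives $\liminf\tilde I\ge I_\infty$. Since $N\epsilon^2=O(1)$, these two facts replace Proposition 3. ∎

## B. Proof of Proposition 2

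**Step 1: the target of the estimator.** Let $F$ and $G$ be the means of $\hat F$ and $\hat G$ under $H_1$. The density of $\tilde v$ under $H_1$ is $G(v)/(N_0\eta^3)$. By Identities 1 and 2,
$$u_{\rm alt}(v):=\frac{F(v)}{G(v)}=\mathrm E_1[w_{\rm alt}\mid\tilde v=v],$$
where
$$w_{\rm alt}=\frac{\bar zt}{|z|}\Big[\frac{c_\epsilon S}{\nu^2}\tanh(c_\epsilon\xi)-\frac{\epsilon^2|S|^2z}{\nu^4}\,\frac{\mathcal B'}{\mathcal B}\Big].$$
Both $w_{\rm alt}$ and $u_{\rm alt}$ are tame. Concavity of $\tanh$ on $[0,\infty)$ gives $|c_\epsilon\tanh(c_\epsilon\xi)-\tanh\xi|\le\epsilon^2|\tanh\xi|$. Using also $\rho^2\le(1+\rho)\tau$, we get on $\{\|\mathbf Z\|\le\ell\}$
$$|w_{\rm alt}-w|\le C\ell^2\epsilon^2(1+\rho)^2\tau\le C\ell^2N^{-2\gamma}\tau.$$

Now $u_{\rm alt}=\mathrm E[Lw_{\rm alt}\mid\tilde v]/\mathrm E[L\mid\tilde v]$. By Markov's inequality, off a rare set,
$$\mathrm E\big[(1+L)(R+|w|+|w_{\rm alt}|);\ \|\mathbf Z\|>\ell\mid\tilde v\big]\le R/N^2.$$
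There, (7) gives $|u_{\rm alt}-u|\le N^{-\gamma/2}\bar\tau+R/N$. Lemma 2 then yields
$$\|u_{\rm alt}-u\|_2^2=o(\tilde I)+\mathfrak r.\tag{9}$$

**Step 2: the region that matters.** For each class $\mathcal C=(s,\varrho)$ of Lemma 1, take the set on which $|z|/(s(1+\varrho))$ and $t/s$ both lie in $[1/\Lambda,\Lambda]$. Let $\mathcal R$ be the union of these sets. Its volume in the coordinates $v$ is at most $\ell^C$, and $B_v\le RN^{o(1)}$ on it.

Where $\bar\tau_{\mathcal C}>0$, we have $t\le3\ell s$ and $|z|\le6\ell s(1+\varrho)$. If $\varrho\ge4\ell$, we also have $|z|\ge s\varrho/2$. A point outside $\mathcal R$ with $\bar\tau_{\mathcal C}>0$ therefore satisfies $\min(|z|,t)\le5\ell s/\Lambda$. Lemmas 1 and 2 give
$$\mathrm E[|u|^2;\mathcal R^c]\le\ell^C\Lambda^{-2}\tilde I+\mathfrak r.\tag{10}$$

**Step 3: concentration.** Since $|\partial_j\phi_v|\le(\pi/\eta)\sqrt{\phi_v}$, we have $|\mathcal D\phi_v|\le B_v\sqrt{\phi_v}$. By Bernstein's inequality, for each $v$,
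$$|\hat G-G|\le\ell\sqrt G+\ell^2,\qquad|\hat F-F|\le B_v(\ell\sqrt G+\ell^2)\tag{11}$$
with probability at least $1-Ce^{-c\ell^2}$. Set $u^*(v)=\hat u(v)$ when (11) holds at $v$, and $u^*(v)=0$ otherwise. A union bound over the test snapshots proves the first assertion.

Suppose that (11) holds. If the indicator in (2) equals one, then $\hat u=(1+O(1/\ell))u_{\rm alt}$. In particular, $|u^*|\le2|u_{\rm alt}|$ always. If the indicator equals zero, then either $G<2\ell^6$ or $G|u_{\rm alt}|^2\le4\ell^4B_v^2$.

The part of $\mathcal R$ where $G<2\ell^6$ has probability at most $\ell^C/(N_0\eta^3)$, so it is rare. The part where the second inequality holds contributes at most
$$\int_{\mathcal R}\frac{4\ell^4B_v^2}{N_0\eta^3}\,dv=\mathfrak r$$
to $\mathrm E_1|u_{\rm alt}|^2$. Together with (9) and (10), this proves the last assertion. ∎

## C. Proof of Proposition 3

We may assume $P_S\{0\}<1$. Call a quantity *small* if it is $o(I')+\mathfrak r$. Put $\mathcal J(\Psi)=2\mathrm E[\Psi\psi]-\mathrm E\Psi^2$. By Relation 1, $\mathcal J(\Psi)\le\tilde I$ whenever $\Psi$ is computed from $\tilde{\mathbf X}$ and independent randomization.

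The number of disjoint intervals $[\theta/2,2\theta]$ that fit in $[\omega_{-3},\omega_{-2}]$ tends to infinity. Choose one for which $\mathrm E[\psi'^2;\theta/2\le r/|z|\le2\theta]=o(I')$, and let $H=\{r\le\theta|z|/2\}$. It suffices to construct $\Psi_1,\Psi_2$ with $\Psi_1\Psi_2=0$ and
$$\mathcal J(\Psi_1)\ge\mathrm E[\psi'^2;r\ge2\theta|z|]-\text{small},\qquad \mathcal J(\Psi_2)\ge\mathrm E[\psi'^2;H]-\text{small}.\tag{12}$$
In this appendix, $\bar\tau$, $\mathcal Q$ and regularity refer to $\mathbf X'$.

**Step 1: away from the signal axis, dithering is harmless.** Let $\chi=\min\{1,(r/(\theta|z|)-1)_+\}$, and let $\psi_1$ be $\chi\psi'$ clipped at $\pm R\ell$. The clipping is inactive at regular points, because $|\psi|\le2R\sqrt{\mathcal Q}$. Define $\Psi_1=\psi_1(\tilde z,\tilde{\mathbf y}')$.

Dithering changes $\chi$ by at most $C\eta$. If either value of $\chi$ is nonzero, then $|z|\le2r/\theta$, so the point moves by at most $C\eta r/\theta$. For each $(S,\nu)$ we have $r/\nu\le\sqrt{\mathcal Q}$, so $\mathcal Q$ changes by at most $C\eta\mathcal Q/\theta$.

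When $\mathcal Q\le\ell^2$, we further have $\rho\le3\ell/\theta$, and $\xi,\xi_1$ change by at most $C\rho\eta\ell/\theta$. Thus $\psi$ changes by at most $C\rho^2\ell^2\eta/\theta\le C\tau\ell^3\eta/\theta^2$. Bayes' formula, (7) and (8) now give, at regular points,
$$|\Psi_1-\psi_1(\mathbf X')|\le\sqrt\eta\,\bar\tau+R/N.$$
Both $\mathrm E|\Psi_1-\psi_1|^2$ and $\mathrm E|(\Psi_1-\psi_1)\psi|$ are therefore at most $C\ell^2\sqrt\eta\,\mathrm E\bar\tau^2+\mathfrak r$, which is small by Lemma 2. Hence $\mathcal J(\Psi_1)\ge\mathrm E[(2\chi-\chi^2)\psi'^2]-\text{small}$. This is the first half of (12).

**Step 2: near the axis, only strong snapshots matter.** Let
$$\mathcal F=\{1/\omega_{-1}\le\rho\le R,\ \mathcal Q\le\ell^2\},\qquad g_0=\mathrm E\big[|S|\nu^{-2}1_{\mathcal F}\mid\mathbf X'\big].$$
The function $g_0$ depends only on $(z,r)$, and $0\le g_0r\le R\ell$.

Consider a class with $\varrho\le1/\omega_{-1}$. Where $\bar\tau_{\mathcal C}>0$ we have $|z|\le5s/\omega_{-1}$, and on $H$ this forces $r\le3s/\Lambda$. By Lemmas 1 and 2, the square of $\mathrm E[\psi1_{\mathcal F^c}\mid\mathbf X']$ integrates over $H$ to at most $\ell^C\Lambda^{-2}I'+\mathfrak r$. On $\mathcal F$ we have $S\tanh\xi=(1+o(1))|S|z/|z|$ uniformly. Hence
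$$\mathrm E[\psi'^2;H]\le(1+o(1))\mathcal K_0+\text{small},\qquad \mathcal K_0=2\mathrm E[g_0^2|y_1|^2;H].\tag{13}$$

**Step 3: choice of a scale.** The values of $S$ that occur in the classes are covered by $N^{o(1)}$ sets of $\mathsf d$-diameter at most $\omega_0/2$. On $\mathcal F$, the set containing $S$ lies within distance $\omega_0$ of $z$. Thus $\mathcal F\cap\{\mu_0(z)<1/N\}$ is rare. By Jensen's inequality, the points with $\mu_0(z)<1/N$ contribute $\mathfrak r$ to $\mathcal K_0$.

At any other $z$, the numbers $x_i=\mu_i(z)/\mu_0(z)$, $i\ge0$, are nondecreasing and lie in $[1,N]$. Put $\kappa=1/\log\ell$. Call $j\in\{1,3,\dots,2M-1\}$ *good at $z$* if
$$\mu_{j+1}/\mu_{j-1}\le1+\kappa\,\mu_{j-1}/\mu_0.\tag{14}$$
Each bad index multiplies $x$ by at least $1+\kappa$. Once $x\ge\kappa^{-2}$, each bad index raises $x$ at least to $x^{3/2}$. There are therefore only $O((\log\ell)^2)=o(M)$ bad indices at each $z$.

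By averaging, we can fix one $j$ such that
$$g=g_0\,1_H\,1\{\mu_0(z)\ge1/N,\ j\text{ is good at }z\}$$
satisfies
$$\mathcal K:=2\mathrm E[g^2|y_1|^2]\ge(1-o(1))\mathcal K_0-\mathfrak r.\tag{15}$$
Write $\omega=\omega_j$.

**Step 4: a synthetic snapshot.** Let $W(z,\cdot)\propto e^{-\mathsf d(z,\cdot)/\omega}$ be a probability density with respect to Haar measure on $\mathbb C\setminus\{0\}$, and set $W(0,\cdot)=0$. Draw $O\sim W(\tilde z,\cdot)$. Then draw $S^\sharp$ from the distribution proportional to $W(s,O)P_S(ds)$. Put
$$\zeta=S^\sharp+\tilde y_k,\qquad \mathbf X^\sharp=(\zeta,\tilde{\mathbf y}').$$
The spare coordinate $\tilde y_k$ thus takes the place of the noise along the signal axis. Define
$$\mathcal A=\{\mathsf d(S^\sharp,\tilde z)\le\ell^2\omega,\ \mathsf d(S^\sharp,\zeta)\le\omega_0\},\qquad \Psi_2=1_{\mathcal A}\,g(\mathbf X^\sharp)\,\frac{2\operatorname{Re}(\bar{\tilde z}\tilde y_1)}{|\tilde z|}.$$
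If $\Psi_2\ne0$, then $\|\tilde{\mathbf y}'\|\le\theta|\zeta|/2\le\theta|\tilde z|$, so $\Psi_1=0$.

Since $|\Psi_2|\le2R\ell$, undoing the truncation changes $\mathrm E\Psi_2^2$ and $\mathcal K$ only by $\mathfrak r$. In the remaining steps we therefore use the original model, in which $S$ and $\nu$ are independent, keeping $g$ fixed and setting $\psi=0$ on $\{\rho>R\}$.

**Step 5: the second moment.** Let $\varphi_\nu$ be the $\mathcal{CN}(0,\nu^2)$ density. Condition on $\nu$ and discard the rare event that $|Z_0|>\ell$ or $\|\tilde{\mathbf y}\|>2\ell\nu$. Given $\Xi$, the vector $\tilde{\mathbf y}$ is independent of $(S,Z_0,S^\sharp)$. Its density is within a factor $1+o(1)$ of the undithered one.

The sub-distribution of $S^\sharp$ on $\{|Z_0|\le\ell,\ \mathsf d(S^\sharp,\tilde z)\le\ell^2\omega\}$ is $\Gamma(s)P_S(ds)$, where
$$\Gamma(s)=\mathrm E\Big[\int\frac{W(\tilde z,o)W(s,o)}{\int W(s',o)P_S(ds')}\,do;\ |Z_0|\le\ell,\ \mathsf d(s,\tilde z)\le\ell^2\omega\ \Big|\ \nu\Big].$$
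We claim that, uniformly in $\nu$ and in the points $\zeta$ at which (14) holds,
$$\int_{\mathsf d(s,\zeta)\le\omega_0}\varphi_\nu(\zeta-s)\Gamma(s)P_S(ds)\le(1+o(1))\,(P_S*\varphi_\nu)(\zeta).\tag{16}$$
For the values of $s$ in this integral, the event defining $\Gamma$ forces $|z-\zeta|\le3\ell^2\omega|\zeta|$. There are three cases, with all masses $\mu_i$ taken at $\zeta$.

*Case $\nu\le\omega|\zeta|/\ell^2$.* Here $\mathsf d(\tilde z,S)=o(\omega)$, so $W(\tilde z,o)\le(1+o(1))W(S,o)$. Averaging over $S$ cancels the denominator and gives $\Gamma\le1+o(1)$.

*Case $\omega|\zeta|/\ell^2<\nu\le\ell^4\omega|\zeta|$.* Here $\mathsf d(S,\zeta)\le\omega_{j+1}$, so the event has probability at most $\mu_{j+1}$. The denominator is at least $e^{-2/\Lambda}\mu_{j-1}W(s,o)$. Thus $\Gamma\le(1+o(1))\mu_{j+1}/\mu_{j-1}$. By (14), the left side of (16) is at most
$$(1+o(1))\big[(P_S*\varphi_\nu)(\zeta)+\kappa\mu_{j-1}\varphi_\nu(0)\big].$$
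Finally, $\mu_{j-1}\varphi_\nu(0)\le2(P_S*\varphi_\nu)(\zeta)$, because $\omega_{j-1}|\zeta|=o(\nu)$.

*Case $\nu>\ell^4\omega|\zeta|$.* Here $|z-\zeta|\le3\nu/\ell^2$ and $|z-S|\le\ell\nu$, so $\varphi_\nu(z-S)\le2\varphi_\nu(\zeta-S)$. The left side of (16) is at most
$$\varphi_\nu(0)\cdot\pi(3\nu/\ell^2)^2\cdot2(P_S*\varphi_\nu)(\zeta)=18\ell^{-4}(P_S*\varphi_\nu)(\zeta).$$

This proves (16). Integrating over $\nu$, the sub-density of $\mathbf X^\sharp$ on $\mathcal A$, off the discarded event, is at most $1+o(1)$ times the density of $\mathbf X'$. Averaging over the phase of $y_1$ gives
$$\mathrm E\Psi_2^2\le(1+o(1))\mathcal K+\mathfrak r.\tag{17}$$

**Step 6: the correlation.** Averaging over the same phase gives
$$\mathrm E[\Psi_2\psi]=\mathrm E\Big[1_{\mathcal A}\,g(\mathbf X^\sharp)\,|\tilde y_1||y_1|\,\frac{\xi\tanh\xi}{|z|};\ \rho\le R\Big].$$
The integrand is nonnegative, so we may restrict it to
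$$\mathcal E=\big\{|Z_0|\le\ell,\ \ \mathsf d(S,S^\sharp)\le\ell^2\omega/2,\ \ 1/\omega_{-1}\le|S^\sharp|/\nu\le R,\ \ \|\tilde{\mathbf y}\|\le\ell\nu\big\}.$$
On $\mathcal E$ we have $\mathsf d(\tilde z,S)=o(\omega)$, the event $\mathcal A$ holds, and the integrand equals $(2+o(1))g(\mathbf X^\sharp)|\tilde y_1|^2|S^\sharp|/\nu^2$. This is at most $3R^2\ell^2$, so dropping the restriction $\rho\le R$ costs $\mathfrak r$.

Compare with an ideal experiment in which $O\sim W(S,\cdot)$ and $\tilde{\mathbf y}\sim\mathcal{CN}(\mathbf 0,\nu^2\mathbf I)$. On $\mathcal E$, the ratio of the two joint densities is $1+o(1)$. In the ideal experiment, on $\{S\neq0\}$, the variable $S^\sharp$ is a posterior draw of $S$ given $O$. Hence $(S^\sharp,O)$ is distributed as $(S,O)$, and $(S^\sharp,\nu,\mathbf X^\sharp)$ is distributed as $(S,\nu,\mathbf X')$.

The first two restrictions in $\mathcal E$ then fail only rarely, since $W$ has exponential tails. The last two reproduce $\mathcal F$. Therefore
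$$\mathrm E[\Psi_2\psi]\ge(2-o(1))\,\mathrm E\big[g(\mathbf X')|y_1|^2|S|\nu^{-2}1_{\mathcal F}\big]-\mathfrak r=(1-o(1))\mathcal K-\mathfrak r.$$
With (17), this gives $\mathcal J(\Psi_2)\ge(1-o(1))\mathcal K-\mathfrak r$. The second half of (12) follows from (13) and (15). ∎

## D. Proof of Theorem 2

Put $A=N^5$ and $\epsilon=h/(A\sqrt N)$. Every signal of the form $S=AS_0$ with $|S_0|\le1$ satisfies (A-2) for a small $\gamma$, by Markov's inequality. Without truncation, $\psi_Y/A$ is the conditional expectation of $2\operatorname{Re}(\bar S_0Z_1)/\nu$. The square of this variable is uniformly integrable, so Relation 1 applies and the truncation may be ignored.

First let $S_0$ be uniform on the unit disk. The distribution of $(z/A,\nu,\mathbf y)$ approaches that of $(S_0,\nu,\mathbf y)$ in total variation, and $z/A-S_0\to0$ in probability. By Relation 1, $I/A^2$ converges to its value for the observation $(S_0,\mathbf y)$. This value is $2\mathrm E|S_0|^2J_{p-1}=J_{p-1}$. By Lemma 3, the given tests have power at most
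$$\Phi\big(h\sqrt{J_{p-1}}-\Phi^{-1}(1-\alpha)\big)+o(1).\tag{18}$$

Next draw $s_1,\dots,s_{N^3}$ independently from the unit disk, and let $S_0$ be uniform on $\{\pm s_i\}$. The probability that an index is used twice in $N$ snapshots is at most $1/N$. The power averaged over the constellation therefore also obeys (18).

With probability tending to one, the points $\pm As_i$ are at mutual distances at least $N$, and the average of $|s_i|^2$ is within $1/N$ of $1/2$. Fix a constellation that has both properties and obeys (18). For it, nearest-point decoding recovers $S$ from $z$ with probability tending to one. By Relation 1 we may treat $S$ as observed, which gives $I/A^2\to J_p$ and $I'/A^2\to J_{p-1}$. Lemma 3 yields the limits of the deflections and identifies (18) with $\beta_N^*(p-1)+o(1)$.

Finally, for $\mathbf W\in\mathbb C^p$,
$$J_p-J_{p-1}=\mathrm E\Big[|W_1|^2\big(\mathrm E[\nu^{-2}\mid\mathbf W]-\mathrm E[\nu^{-2}\mid W_1,\dots,W_{p-1}]\big)^2\Big].$$
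The first conditional mean is a function of $\|\mathbf W\|^2$ with derivative $-\operatorname{Var}(\nu^{-2}\mid\mathbf W)$. Unless $\nu$ is non-random, it is strictly decreasing in $|W_p|$, and the difference is positive. ∎

## E. Proof of Theorem 3

### Part 1

Write $x\preceq y$ for $x\le N^{o(1)}y$. For a cylinder $D$, put
$$J(D)=\frac{\epsilon^2\,\mathrm E[\operatorname{Re}w;D]^2}{\Pr[D]},\qquad J^*=\sup_DJ(D).$$

**Reduction to $J^*\succeq N^{-\lambda_p}$.** By the Cauchy–Schwarz inequality, $J(D)\le\epsilon^2\mathrm E[|w|^2;D]\le\Pr[D]+N^{-2}$. Thus, if $J(D)\succeq N^{-\lambda_p}$, both $\Pr[D]$ and $\epsilon\mathrm E[\operatorname{Re}w;D]$ are at least $J(D)/2\gg N^{-2}$.

The truncation affects an event of probability $o(N^{-2})$. By Identity 2 and (7), under the original alternative,
$$\mathrm E_1[\operatorname{Re}V_1;D]\ge\frac{\epsilon}{3k}\mathrm E[\operatorname{Re}w;D],\qquad \Pr{}_1[D]\le3\Pr[D].$$
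By Chebyshev's inequality, the scan statistic is then at least $cN^\lambda J(D)$ with probability tending to one. This is at least a positive power of $N$. Cylinders cut out only polynomially many subsets of the sample, so Hoeffding's inequality shows that the threshold is $O(\log N)$. The power therefore tends to one.

**Small cylinders.** By Lemma 3, $N\epsilon^2I$ is bounded away from zero. Let $f$ be the null density of $\mathbf X$. By Lemma 1, some class $\mathcal C=(s,\varrho)$ satisfies $\epsilon^2\int\bar\tau_{\mathcal C}^2f\succeq1/N$. Here and below, integrals run over regular points. By (21),
$$J^*\succeq\epsilon^2s^{2p}f(\mathbf x)\bar\tau_{\mathcal C}(\mathbf x)^2\quad\text{at every regular }\mathbf x.\tag{19}$$
The support of $\bar\tau_{\mathcal C}$ has volume $\preceq(1+\varrho)^2s^{2p}$. If $\varrho\le1/\omega_{-1}$, this gives $J^*\succeq1/N$, and we are done.

Otherwise $|z|\asymp s\varrho$ on this support. One of $N^{o(1)}$ sets $B=\{\mathsf d(z,z_0)\le\omega_0/2\}$ then carries a part of the integral that is still $\succeq1/N$. Rescale so that $|z_0|=1$, whence $s\asymp1/\varrho$. Put $\sigma=\epsilon\varrho\le N^{-\gamma}$, and let $f_{\mathcal C}$ be the sub-density of $\mathbf X$ on $\mathcal C\cap\{\|\mathbf Z\|\le\ell\}$. Let $F_\nu$ be the distribution function of $\nu$, and take all masses $\mu_i$ at $z_0$. Then
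$$1/N\preceq\sigma^2\int_Bf_{\mathcal C}^2/f\le\sigma^2\int_Bf_{\mathcal C}\le\sigma^2\mu_0F_\nu(2s).$$
In particular $\mu_0\ge1/N$, so some odd $j$ satisfies $\mu_{j+1}\le N^{1/M}\mu_{j-1}$. Write $\omega=\omega_j$, $\mu=\mu_{j-1}$ and $q=\mu F_\nu(2s)$. We have $\sigma^2q\succeq1/N$, and hence $q\succeq N^{2\gamma-1}$.

**A large cylinder.** Let $g$ be the density at $(z_0,\mathbf 0)$ of the snapshots with $\nu>\ell^2\omega$. Clearly $g\preceq1$. Within distance $2\omega$ of that point, $\sqrt{\mathcal Q}$ varies by at most $2/\ell^2$ for each such snapshot. Their density there lies between $g/2-N^{-2}$ and $2g+N^{-2}$. The upper bound persists as $t$ increases.

Choose $h\in[2s,\ell^2\omega]$ to maximize $F_\nu(h)/h^{2k}$, and let $D=\{|z-z_0|\le\omega,\ t\le h\}$. A snapshot in $D$ with $\nu\le\ell^2\omega$ and $|Z_0|\le\ell$ has $\mathsf d(S,z_0)\le\omega_{j+1}$. Therefore
$$\Pr[D]\preceq\mu\,\mathrm E[\min(1,h/\nu)^{2k};\nu\le\ell^2\omega]+gh^{2k}+N^{-2}\preceq\mu F_\nu(h)+gh^{2k}.$$
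The last step uses the maximality of $h$ on the $O(\ell)$ dyadic ranges of $\nu$ between $h$ and $Nh$.

For the numerator, (6) lets us keep only the snapshots with
$$\mathsf d(S,z_0)\le\omega_{j-1},\quad \nu\le h,\quad|Z_0|\le1/(2\ell^2),\quad1/2\le t/\nu\le1.$$
They lie in $D$ and have $\operatorname{Re}w\ge c/h$. Their probability is $\succeq\mu F_\nu(h)$, since the truncated mass is $o(q)$. Put $\Theta=\mu F_\nu(h)/h^{2k}$, so that $\Theta\ge q/(2s)^{2k}$. Then
$$J^*\succeq\epsilon^2h^{2k-2}\frac{\Theta^2}{\Theta+g}\succeq\frac{\sigma^2q^2}{q+gs^{2k}}.$$

**Combining the two.** If $q\ge gs^{2k}$, then $J^*\succeq\sigma^2q\succeq1/N$. Otherwise
$$J^*\succeq\frac{\sigma^2q^2}{gs^{2k}}\succeq N^{-2}s^{-2k}.$$
In this case $g\ge1/N$, so $f\ge g/3$ on the support of $f_{\mathcal C}$ in $B$. By (19), $(f_{\mathcal C}/f)^2\preceq J^*/(\sigma^2s^{2p}g)$ at the regular points there. Hence
$$N^{-2}\preceq\sigma^4\Big(\int_Bf_{\mathcal C}^2/f\Big)^2\preceq\frac{\sigma^2q^2}{gs^{2k}}\cdot\frac{J^*}{s^2}\preceq\frac{(J^*)^2}{s^2}.$$
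So $J^*\succeq s/N$. Multiplying the $2k$-th power of this bound by $J^*\succeq N^{-2}s^{-2k}$ gives $(J^*)^{2p-1}\succeq N^{-2p}$, as required.

### Part 2

Choose $\gamma\in(0,1/4)$ with $\lambda<(1-4\gamma)\lambda_p$, and an integer $A$ with $A^{2p-1}\asymp N^{1-4\gamma}$. Put
$$q=A^{1-2p},\qquad\epsilon=N^{-\gamma}/(4A),\qquad N'=\lceil N^\lambda\rceil=o(A^{2p}).$$
Let $\nu$ equal $1$ or $1/A$ with equal probabilities. Let $S=0$ with probability $1-q$. Otherwise let $S$ be uniform on $\{\pm s_1,\dots,\pm s_A\}$, where $s_j=1+j/A+\mathrm i\vartheta_j$ and $\vartheta_j\in[0,1]$. Then $\epsilon(1+\rho)\le N^{-\gamma}$ always.

Let $D$ be the union of the balls of radius $1/A$ about the points $\pm s_j\mathbf a_0$. We have $\mathrm E[\tau;D]\ge cAq$ and $\Pr[D]\le Cq$, so $\mathrm E\bar\tau^2\ge cA^2q$. Lemma 2 gives $N\epsilon^2I\ge\ell^{-C}N^{2\gamma}-o(1)$. By Lemma 3, $\beta_N^*(p)\to1$ for every choice of the $\vartheta_j$.

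Now draw the $\vartheta_j$ independently and uniformly. Let $f_0$ be the noise density, which belongs to $H_0$. Put $f_s(\mathbf x)=\frac12[f_0(\mathbf x-s\mathbf a)+f_0(\mathbf x+s\mathbf a)]$. Bounding $f_0$ below by half the standard Gaussian density and integrating gives, for any two possible points $s_i,s_j'$,
$$\int\frac{f_{s_i}f_{s_j'}}{f_0}\le C+CA^{2p}e^{-A^2|s_i-s_j'|^2/2}.$$
Let $(s_j')$ be an independent copy of the constellation. The second moment, under $f_0$, of the averaged likelihood ratio of $N'$ snapshots is at most
$$\mathrm E\exp\Big(\sum_{i=1}^AY_i\Big),\qquad Y_i=\frac{N'q^2}{A^2}\sum_{j=1}^A\int\frac{f_{s_i}f_{s'_j}}{f_0}.$$
Given $(s_j')$, the $Y_i$ are independent. The real parts of the points are spaced by $1/A$, so $Y_i\le CN'A^{-2p}=o(1)$. Integrating over $\vartheta_i$ gives a conditional mean of at most $CN'A^{-2p-1}=o(1/A)$. Since $e^x\le1+2x$ on $[0,1]$, the second moment tends to one.

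The averaged alternative thus merges with $f_0^{\otimes N'}$ in total variation. For some constellation, the power is at most $\alpha+o(1)$. ∎

## F. Auxiliary lemmas

We repeatedly use the variational formula
$$\mathrm E\big[\mathrm E[\Psi\mid Y]^2\big]=\sup_g\big\{2\mathrm E[g(Y)\Psi]-\mathrm Eg(Y)^2\big\}.\tag{20}$$
A *class* $\mathcal C=(s,\varrho)$ is an event $\{s\le\nu<2s,\ \varrho\le\rho<2\varrho\}$, where $s$ and $\varrho\le R$ are powers of two. Put $\tau_{\mathcal C}=\tau1_{\mathcal C}1\{\|\mathbf Z\|\le\ell\}$ and $\bar\tau_{\mathcal C}=\mathrm E[\tau_{\mathcal C}\mid Y]$.

**Lemma 1 (Few classes matter).** *There are $O(\ell^3)$ classes outside which $\rho\le R/N$, except on a rare event. Consequently, up to additive terms with second moment $\mathfrak r$, we have $\tau=\sum_{\mathcal C}\tau_{\mathcal C}$ and $|\psi|+|w|\le C\ell^2\sum_{\mathcal C}\tau_{\mathcal C}$.*

*Proof.* It suffices to argue in the original model. Let $\nu_{(i)}$ be the lower $2^{-i}$-quantile of $\nu$ for $1\le i\le\lceil\log_2N\rceil$, and put $\nu_{(0)}=\infty$. Take the classes whose range of $\rho$ meets $[R/N,R]$ and whose range of $\nu$ meets $\bigcup_{i\ge1}[\nu_{(i)},N\nu_{(i)}]$.

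Suppose that $R/N<\rho\le R$ and that no such class occurs. One possibility is that $\nu$ is below the last quantile, which has probability at most $1/N$. Otherwise $N\nu_{(i)}<\nu<\nu_{(i-1)}$ for some $i$, and then $|S|>R\nu_{(i)}$. By independence, this has probability at most
$$2^{1-i}\Pr[|S|>R\nu_{(i)}]\le2\Pr[\nu\le\nu_{(i)},\ |S|>R\nu_{(i)}]\le2\Pr[\rho>R].$$
Summing over $i$ proves the first statement. The second follows from (7) and tameness. ∎

**Lemma 2 (No cancellation).** *For each of the three observations $Y$, each class $\mathcal C=(s,\varrho)$ and each $\sigma\in(0,1]$,*
$$\mathrm E\bar\tau^2\le\ell^CI_Y+\mathfrak r,\qquad \mathrm E[\bar\tau_{\mathcal C}^2;\ \min(|z|,t)\le\sigma s]\le\sigma^2\ell^CI_Y+\mathfrak r,$$
*where $(z,\mathbf y)$ now denotes $Y$ and $t=\|\mathbf y\|$.*

*Proof.* Let $k'\in\{k-1,k\}$ be the dimension of $\mathbf y$, and let $f$ be the density of $Y$. Given $(S,\nu,\Xi)$, we have $z\sim\mathcal{CN}(S_1,\nu_1^2)$ and $\mathbf y\sim\mathcal{CN}(\mathbf 0,\nu_2^2\mathbf I)$. Here $\nu_i/\nu=1+O(\eta)$, $|S_1|/\nu_1=\rho$ and $\xi=2\operatorname{Re}(\bar S_1z)/\nu_1^2$. As in (6), $I_Y=(2/k')\mathrm E|u_Y|^2$ for a weight $u_Y$ with
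$$\operatorname{Re}u_Y(\mathbf x)=\mathrm E\Big[\frac{t\nu_1}{2|z|\nu_2}\,\xi\tanh\xi\ \Big|\ Y=\mathbf x\Big].$$

Fix a regular $\mathbf x$ and consider the cylinder
$$D(\mathbf x)=\{\mathbf x^*:\ |z^*-z|\le s/\ell,\ \ s^2\le t^{*2}-t^2\le2s^2\}.$$
Its volume is at least $cs^{2k'+2}/\ell^2$. For every Gaussian component and every $\mathbf x^*\in D(\mathbf x)$,
$$\mathcal Q(\mathbf x^*)-\mathcal Q(\mathbf x)\ge-\frac{2s\sqrt{\mathcal Q(\mathbf x)}}{\ell\nu_1}+\frac{s^2}{\nu_2^2}\ge-\frac{2\mathcal Q(\mathbf x)}{\ell^2}.$$
Jensen's inequality and regularity give $f(\mathbf x^*)\le N^{4/\ell^2}f(\mathbf x)\le2f(\mathbf x)$.

Now take a component in $\mathcal C$ with $\mathcal Q(\mathbf x)\le\ell^2$. Then $\mathcal Q(\mathbf x^*)\le\mathcal Q(\mathbf x)+5$ and $t^*/\nu_2\ge1/3$. There are two possibilities.

- If $\rho\ge4\ell$, then $\xi(z^*)\ge\rho^2$ and $|z^*|/\nu_1\le2\rho$.
- If $\rho<4\ell$, then $|z^*|/\nu_1\le6\ell$. The function $\xi$ is affine with gradient of length $2\rho/\nu_1$, so $|\xi(z^*)|\ge c\rho/\ell$ on at least half of the disk.

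In both cases, the integrand of $\operatorname{Re}u_Y$ has average at least $c\tau/\ell^3$ over $D(\mathbf x)$. All other components contribute nonnegatively. We have shown that
$$\sup_{D(\mathbf x)}f\le2f(\mathbf x),\qquad \operatorname*{avg}_{D(\mathbf x)}\,(f\operatorname{Re}u_Y)\ge c\ell^{-3}f(\mathbf x)\bar\tau_{\mathcal C}(\mathbf x).\tag{21}$$
By the Cauchy–Schwarz inequality,
$$f(\mathbf x)\bar\tau_{\mathcal C}(\mathbf x)^2\le C\ell^8s^{-2k'-2}\int_{D(\mathbf x)}|u_Y|^2f.$$

The left side vanishes unless $t\le3\ell s$. For a given $\mathbf x^*$, the points $\mathbf x$ with $t\le3\ell s$ and $\mathbf x^*\in D(\mathbf x)$ fill a volume of at most $\ell^Cs^{2k'+2}$. Those that also satisfy $\min(|z|,t)\le\sigma s$ fill at most $\sigma^2\ell^Cs^{2k'+2}$. Integrate over regular $\mathbf x$ and use Fubini's theorem. Irregular points contribute $\mathfrak r$. This proves the second bound and shows that $\mathrm E\bar\tau_{\mathcal C}^2\le\ell^CI_Y+\mathfrak r$. The first bound follows from Lemma 1. ∎

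**Lemma 3 (Uniform local asymptotic normality).** *For each of the three observations,*
$$\|L_Y-1-\epsilon\psi_Y\|_2^2\le\epsilon^2(N^{-\gamma}I_Y+\mathfrak r).$$
*If $N\epsilon^2I_Y\to\delta^2\in[0,\infty]$, the Neyman–Pearson power for $N$ copies of $Y$ tends to $\Phi(\delta-\Phi^{-1}(1-\alpha))$.*

*Proof.* Write $L=\cosh\Delta+\tanh\xi\,\sinh\Delta$, where $\Delta=\epsilon\xi_1-(1-c_\epsilon)\xi$. On $\{\|\mathbf Z\|\le\ell\}$ we have $|\Delta|\le C\epsilon\rho\ell=o(1)$ and $\xi\tanh\xi\le\min(\xi^2,|\xi|)\le C\rho^2\ell^2$. Thus
$$|L-1-\epsilon\psi|\le C\epsilon^2\rho^2\ell^2\le C\ell^2N^{-\gamma}\epsilon\tau.$$
The complementary event contributes less than every power of $1/N$ to the second moment. Conditioning on $Y$ and applying Lemma 2 proves the bound.

If $\delta<\infty$, the remainder is centered and has variance $o(1/N)$. By (5), $\epsilon\psi_Y$ satisfies Lindeberg's condition. A second-order expansion of the logarithm shows that the log-likelihood ratio tends to $\mathcal N(-\delta^2/2,\delta^2)$ under $H_0$. By Le Cam's third lemma [16], it tends to $\mathcal N(\delta^2/2,\delta^2)$ under $H_1$, which gives the power.

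If $\delta=\infty$, then under $H_1$ the score has mean $(1+o(1))\epsilon I_Y$ and second moment $(1+o(1))I_Y$. Chebyshev's inequality shows that the power tends to one. ∎

## G. Useful relations and identities

**Relation 1.** *Independent randomization of $g$ does not increase the supremum in (20). Moreover, suppose that the variables $\Psi_N^2$ are uniformly integrable, $\|\Psi_N-\Psi_N^\circ\|_2\to0$ and $\Pr[Y_N\ne Y_N^\circ]\to0$. Then the values of (20) for $(\Psi_N,Y_N)$ and $(\Psi_N^\circ,Y_N^\circ)$ differ by $o(1)$.*

*Proof.* The first statement follows from Jensen's inequality. For the second, conditional expectation contracts $L^2$, so we may replace both variables by $\Psi_N$ clipped at a large constant. The supremum may then be restricted to functions bounded by that constant, for which the claim is immediate. ∎

**Identity 1.** *Let $f$ be a smooth density on $\mathbb C^p$ that depends only on $z$ and $\varsigma=t^2$. Then*
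$$\int(\mathcal D\phi_v)\,f=\int\phi_v\,\frac{\bar zt}{|z|}\,\big(\partial_{\bar z}f-z\,\partial_\varsigma f\big).$$

*Proof.* The volume element is proportional to $\varsigma^{k-1}d\varsigma\,dz$, and $\phi_v$ has compact support away from $z=0$ and $\varsigma=0$. Integrate by parts, using $\partial_{\bar z}=(\partial_1+\mathrm i\partial_2)/(2\bar z)$ and $\varsigma\,\partial_\varsigma=\partial_3/2$. ∎

**Identity 2.** *Let*
$$\mathcal B(x)=\sum_{j\ge0}\frac{(k-1)!\,x^j}{j!\,(k+j-1)!},$$
*evaluated at $x=\epsilon^2|S|^2t^2/\nu^4$. Then $0\le\mathcal B'/\mathcal B\le1$, with limit $1/k$ at zero. Under $H_1$, given $\nu$ and $\pm S$, the density of $\mathbf X$ averaged over $\mathbf V$ is proportional to $e^{-\|\mathbf x\|^2/\nu^2}\cosh(c_\epsilon\xi)\,\mathcal B$. Also,*
$$\mathrm E_1[\operatorname{Re}V_1\mid z,t,\nu,\pm S]=\frac{\epsilon t}{2|z|}\,\xi\tanh(c_\epsilon\xi)\,\frac{\mathcal B'}{\mathcal B}\ \ge\ 0.$$

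*Proof.* The conditional density is proportional to $e^{-\|\mathbf x\|^2/\nu^2}\cosh(c_\epsilon\xi+2\operatorname{Re}(\bar\kappa V_1))$, where $\kappa=\epsilon\bar zSt/(|z|\nu^2)$. For uniform $\mathbf V$ we have $\mathrm E|V_1|^{2j}=j!(k-1)!/(k+j-1)!$. Hence $\mathrm Ee^{2\operatorname{Re}(\bar\kappa V_1)}=\mathcal B(|\kappa|^2)$. Differentiating in $\bar\kappa$ gives the conditional mean. ∎
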